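# DRAG-ONLY CONTROL OF ALL SIX ORBITAL ELEMENTS IN A ROTATING ATMOSPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential drag is usually planned as an in-plane actuator, with inclination changes left to thrusters. This paper proves that, in a rigidly rotating atmosphere of known density, modulating the ballistic coefficient controls all six elements of an inclined orbit without thrust or lift. Locally, three high-drag pulses suffice in any smooth gravity field, under two mild nondegeneracy conditions. Globally, a sharp reachability criterion is proved for near-circular descents in the unaveraged $J_2$ problem. It holds when $J_2$ is small and drag lies between a fixed power of $J_2$ and a small multiple of $J_2$. With noncritical end inclinations, every node, phase and sufficiently small eccentricity can be reached exactly if the final inclination lies inside an explicit interval. No near-circular descent ends a fixed distance outside that interval. When the drag limits are uniform around the orbit, the interval has a closed form that does not involve the density. An asymptotically optimal out-of-plane drag profile is also derived for the linear Relative Orbital Element model.

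## Introduction

Small spacecraft in Low Earth Orbit carry little or no propellant, but many can change their drag severalfold by changing attitude. A mission designer therefore needs to know which reconfigurations require propellant and which require only time and altitude. Hunter and D'Amico [1] treat this question in Relative Orbital Elements (ROE). They derive drag profiles for the relative semi-major axis, longitude and eccentricity vector, and rely on propulsion to complete the controllability of the system.

This division of labor is common. Drag-only formation keeping [2], minimum-time rendezvous [3] and constellation phasing [4] are posed in the orbital plane. Later hybrid planners [5, 6] retain propulsion for what drag cannot do, and [6] explicitly removes drag from the out-of-plane subproblem. The recent cluster controller of McKeen and Manchester maintains its inclination pattern with orbit-normal thrust [7].

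Several authors have sought cross-track authority without propellant. Leppinen converts altitude differences into differential nodal precession [8]. Falcone, Willis and Manchester optimize this mechanism and show that, to first order, it ties nodal separation to accumulated along-track separation [9]. Neither controls inclination. Ben-Yaacov and Gurfil examine cross-track drift and find only weak controllability by drag [10]. Other approaches add a second force, either lift [11] or solar radiation pressure [12, 13]. The drag model in [13] includes atmospheric rotation. The passive effect of that rotation is classical: it slowly lowers the inclination, as analyzed by King-Hele [14]. None of this work, to the author's knowledge, determines what drag alone can reach in all six elements.

This paper treats King-Hele's effect as a control and makes three contributions. First, Theorem 1 proves exact local controllability of the full nonlinear state with the least possible number of attitude switches. Second, Theorem 2, the main result, gives a global criterion in an asymptotic regime of weak drag and small $J_2$. For a near-circular descent between given altitudes with noncritical end inclinations, inclination is the only obstruction, and its attainable range is found sharply. Third, these results are put in closed form for swarms, which adds a twice-per-orbit profile to the three profiles of [1]. The proofs use Krener's accessibility argument [15], classical normal forms [16, 17] and the idea of an averaged control system [18].

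The next sections set up the model, treat the local problem, derive the optimal profiles and prove the global criterion. The closed-form results are then evaluated for the spacecraft of [1].

## Background

### State Parameters

Let $a,e,\omega,\Omega,M$ be osculating elements, $n$ the mean motion and $u=M+\omega$. Put $L=\sqrt{\mu a}$ and $G=L\sqrt{1-e^2}$, and let $H$ be the polar component of angular momentum. The variables

$$x=(s,z,u,\Omega),\qquad s=(L,H),\qquad z=\sqrt{2(L-G)}\,(\cos\omega,\sin\omega)$$

are smooth canonical coordinates near inclined circular orbits. With $\omega_E>0$ the rotation rate of the atmosphere, $s$ is also labeled by

$$S=\frac{\omega_E}{n}=\frac{\omega_EL^3}{\mu^2},\qquad \cos i=\frac HL .$$

The parameter $S$ increases with altitude and is about $0.065$ in Low Earth Orbit. The angle $i$ is the inclination up to $O(e^2)$. Throughout, $S<1$ and $0<i<\pi$. Brackets $\langle\cdot\rangle$ denote the mean over $u$.

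### Averaging of the Oblateness Perturbation

Write $J=J_2$. The drag-free Hamiltonian is $-\mu^2/(2L^2)+JU$, where $U=\mu R_E^2(3r_3^2/|\mathbf r|^2-1)/(2|\mathbf r|^3)$. The following is the standard single-frequency normal form [16, 17].

**Lemma 1.** *Fix $k\ge1$ and a compact set of inclined circular states. Near this set, for small $J$, a canonical transformation that is $O(J)$-close to the identity in $C^2$ turns the Hamiltonian into $K+O(J^{k+1})$, with the remainder measured in $C^2$. Here*

$$K=-\frac{\mu^2}{2L^2}+\sum_{j=1}^kJ^jK_j(s,z),\qquad K_1=\frac{\mu^4R_E^2}{4L^3G^3}\Big(1-\frac{3H^2}{G^2}\Big),\qquad G=L-\frac{|z|^2}2,$$

*and each $K_j$ is smooth and even in $z$.*

*Proof.* Suppose the first term that depends on $u$ is $J^jU_j$. The Lie transform generated by $J^j/n$ times the zero-mean primitive of $U_j-\langle U_j\rangle$ replaces it by $J^j\langle U_j\rangle$ and creates only higher-order terms. Each step preserves independence of $\Omega$. It also preserves invariance under $(u,z)\mapsto(u+\pi,-z)$, which expresses reflection in the equator. Hence the averages are even in $z$. Finally, $K_1=\langle U\rangle$ is the classical secular potential. ∎

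Two consequences will be used:

$$K_1(s,z)-K_1(s,0)=-\frac{3\mu^4R_E^2}{8L^7}(5\cos^2i-1)|z|^2+O(|z|^4),\tag{1}$$

$$\nu(s):=\partial_HK_1(s,0)=-\frac{3\mu^4R_E^2H}{2L^8}.\tag{2}$$

An inclination is *noncritical* if $5\cos^2i\ne1$.

## Problem Definition

Each spacecraft obeys

$$\ddot{\mathbf r}=\mathbf F(t,\mathbf r)-\tfrac12\rho(t,\mathbf r)B(t)|\mathbf v|\mathbf v,\qquad \mathbf v=\dot{\mathbf r}-\omega_E\mathbf e_3\times\mathbf r.\tag{3}$$

The gravity field $\mathbf F$ and the density $\rho>0$ are smooth and known. The only control is the ballistic coefficient, a measurable function with values in $[B_{\min},B_{\max}]$. Put $R=B_{\max}/B_{\min}>1$. As in [1], attitude changes are instantaneous and there is no lift. Collision constraints are not imposed.

For the global problem, gravity is the point mass plus $J_2$, and Eq. (3) is written as

$$\ddot{\mathbf r}=-\frac{\mu\mathbf r}{|\mathbf r|^3}-J\nabla U-\varepsilon\,\sigma(x)\,b(t)\,\mathbf v,\qquad b(t)\in[1,R].\tag{4}$$

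The small parameter $\varepsilon$ measures the strength of drag. The weight $\sigma$ is any fixed smooth positive function of the state that is invariant under rotation about the polar axis and reflection in the equator. Taking $\varepsilon\sigma=\frac12\rho B_{\min}|\mathbf v|$ covers every static atmosphere with these symmetries, including oblate exponential ones. Equation (4) is neither linearized nor averaged.

## Differential Drag Formulation

On a circular orbit, the air-relative velocity in the radial, tangential and normal frame is

$$\mathbf v=na\,(0,\;1-S\cos i,\;S\sin i\cos u).$$

Drag therefore has a normal component, equal to its tangential component times $\eta\cos u$, where

$$\eta=\frac{S\sin i}{1-S\cos i}.$$

Let $\varepsilon b\,\Gamma(x)$ be the contribution of drag to $\dot x$. At $z=0$, the Gauss Variational Equations give

$$\begin{aligned}
\Gamma_S&=-3\sigma S(1-S\cos i), & \Gamma_i&=-\sigma S\sin i\cos^2u,\\
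\Gamma_z&=-2\sigma\sqrt L\,(1-S\cos i)(\cos u,\sin u), & \Gamma_\Omega&=-\sigma S\sin u\cos u,\\
\Gamma_u&=-\cos i\;\Gamma_\Omega .
\end{aligned}\tag{5}$$

By symmetry, $\sigma$ has period $\pi$ in $u$ when $z=0$. Altitude responds to the mean of the drag, eccentricity to its first harmonic, and the orbit plane also to its second harmonic. This separation of frequencies lets one scalar input control six elements.

## Local Reachable Sets

The first result holds for Eq. (3) with no smallness assumption. Let $A$ be the matrix of $\mathbf y\mapsto\omega_E\mathbf e_3\times\mathbf y$.

**Theorem 1.** *Suppose that the minimum-drag trajectory from $x_0$ exists on $[t_0,t_f]$ with $\mathbf v\neq0$, and that at $t_0$:*

1. *$\mathbf v$ is neither parallel nor perpendicular to the polar axis;*
2. *$D_{\mathbf r}\mathbf F-A^2$ is invertible.*

*Then there is a profile, equal to $B_{\max}$ on three intervals and $B_{\min}$ elsewhere, whose six switching times are local coordinates for the state at $t_f$. Moreover, there are neighborhoods of $x_0$ and of the resulting final state such that three such pulses steer any state in the first exactly to any state in the second.*

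The first condition fails only at isolated times on an inclined near-circular orbit. The second holds in Low Earth Orbit, because the point-mass gradient has singular values $2n^2,n^2,n^2$ and all other terms amount to a few percent of $n^2$ at most. Tesseral and third-body gravity and time-varying density are allowed. Six switches are the fewest possible, since the states reached by two-level profiles with at most five switches form a null set.

*Proof.* In the rotating frame put $\mathbf y=e^{-At}\mathbf r$ and $\mathbf w=\dot{\mathbf y}$. Then

$$\dot{\mathbf w}=\widetilde{\mathbf F}(t,\mathbf y)-2A\mathbf w-\tfrac12\rho B|\mathbf w|\mathbf w,$$

where $D_{\mathbf y}\widetilde{\mathbf F}$ is conjugate to $D_{\mathbf r}\mathbf F-A^2$. On the seven-dimensional space of $(t,\mathbf y,\mathbf w)$ define

$$g=\mathbf w\cdot\partial_{\mathbf w},\qquad f_1=\mathbf w\cdot\partial_{\mathbf y},\qquad f_0=\partial_t-2A\mathbf w\cdot\partial_{\mathbf w},\qquad f_{-1}=\widetilde{\mathbf F}\cdot\partial_{\mathbf w},$$

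and $f=f_1+f_0+f_{-1}$. The two attitudes give the fields $f-\frac12\rho B|\mathbf w|g$ with $B=B_{\min}$ or $B_{\max}$. This pair and the pair $f,g$ are combinations of each other with smooth coefficients, so their brackets span the same space at each point.

Since $[g,f_j]=jf_j$, the Lie algebra generated by $f$ and $g$ contains each $f_j$. For a constant matrix $Q$, let $h_Q=Q\mathbf w\cdot\partial_{\mathbf y}$. Then

$$[f_0,h_Q]=-2h_{QA},\qquad [f_{-1},h_Q]=Q\widetilde{\mathbf F}\cdot\partial_{\mathbf y}-(D_{\mathbf y}\widetilde{\mathbf F}\,Q\mathbf w)\cdot\partial_{\mathbf w}.$$

The algebra thus contains $h_I=f_1$, $h_A$ and $h_{A^2}$. By the first condition, $\mathbf w,A\mathbf w,A^2\mathbf w$ are independent, so these fields span the position directions. By the second, their brackets with $f_{-1}$ add the velocity directions. The field $f_0$ adds time. The rank is therefore seven near the initial point.

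Now follow Krener's argument [15], starting with the minimum-drag field. Suppose that flowing along $j<7$ successive fields embeds an open set of small positive durations. The two fields cannot both be everywhere tangent to the image, since all their brackets would then be tangent too. Appending a field that is somewhere transverse raises the rank to $j+1$. The last field used is always tangent, so the fields alternate.

This yields seven short arcs, beginning and ending at minimum drag, whose durations are local coordinates for time and state. At a fixed end time, the six switching times are then coordinates for the state. Continuing the last arc to $t_f$ composes this map with a local diffeomorphism. The last claim follows from the implicit function theorem, with the initial state as a parameter. ∎

The spacecraft are actuated independently, so the same two neighborhoods serve a swarm of any size. If $\omega_E=0$ and gravity is central, the conclusion fails because the orbit plane is invariant.

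## Optimal Drag Profiles

Averaging Eq. (5) under a profile $b(u)$ suggests the relation

$$\frac{di}{dS}=\frac{(1+c)\sin i}{6(1-S\cos i)},\qquad c=\frac{\langle\sigma b\cos2u\rangle}{\langle\sigma b\rangle}.\tag{6}$$

Constant drag gives $c=0$, the passive law of [14]. The extreme values of $c$ are attained by the profiles

$$b_+=\begin{cases}R,&\cos2u>c_+\\1,&\text{otherwise,}\end{cases}\qquad b_-=\begin{cases}R,&\cos2u<c_-\\1,&\text{otherwise,}\end{cases}$$

where the thresholds $c_\pm(s)$ solve

$$\big\langle\sigma b_\pm\,(\cos2u-c_\pm)\big\rangle=0.\tag{7}$$

As a function of the threshold, the left side of Eq. (7) is smooth on $(-1,1)$ with negative derivative. It is positive at $-1$ and negative at $1$. Hence $c_\pm(s)\in(-1,1)$ are unique and smooth. For every $b\in[1,R]$,

$$b\,(\cos2u-c_+)\le b_+(\cos2u-c_+),\qquad b\,(\cos2u-c_-)\ge b_-(\cos2u-c_-).\tag{8}$$

It follows that $c_-\le c\le c_+$ for every profile, with strict inequalities for constant profiles. The profile $b_+$ places high drag at the nodes, and $b_-$ places it at the highest latitudes.

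Fix $S_1<S_0<1$, corresponding to orbits above the surface, and fix $i_0\in(0,\pi)$. Integrate the differential equation in Eq. (6) from $(S_0,i_0)$ down to $S_1$. Denote the final inclination by $i_{\min}$ when $c=c_+(s)$, by $i_{\max}$ when $c=c_-(s)$, and by $i_*$ when $c=1$. Then

$$0<i_*<i_{\min}<i_{\max}<i_0 .$$

If $\sigma$ does not depend on $u$ on circular orbits, Eq. (7) reduces to

$$c_\pm=\pm c_R,\qquad c_R=\cos\beta,\qquad \tan\beta-\beta=\frac{\pi}{R-1},\qquad 0<\beta<\frac\pi2.\tag{9}$$

Both profiles then have the same mean,

$$\bar b=1+(R-1)\beta/\pi\in(1,R).\tag{10}$$

In this case differentiation shows that Eq. (6) has the first integral

$$S\sin^mi-m\int_0^i\sin^{m-1}y\,dy,\qquad m=\frac6{1\pm c_R},\tag{11}$$

which determines $i_{\min}$ and $i_{\max}$ without reference to the density.

## Global Reachable Sets

Let $\mathcal C$ be the compact set of circular states with $S_1\le S\le S_0$ and $i_*\le i\le i_0$. Let $\mathcal T_\varrho(S,i)$ be the set of states whose $(s,z)$ lies within $\varrho$ of that of the circular orbit $(S,i)$. This is a six-dimensional set, in which the phase $u$ and the node $\Omega$ are unrestricted.

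**Theorem 2.** *Consider Eq. (4) and a target inclination $i_1\in(0,\pi)$.*

*(a) Suppose $i_{\min}<i_1<i_{\max}$, with $i_0$ and $i_1$ noncritical. Fix an integer $k\ge2$ and a neighborhood $\mathcal N$ of $\mathcal C$. There are $\varrho,j_0,\tau_*>0$ such that, whenever*

$$0<J\le j_0,\qquad J^k\le\varepsilon\le j_0J,\tag{12}$$

*every state in $\mathcal T_\varrho(S_0,i_0)$ can be steered exactly to every state in $\mathcal T_\varrho(S_1,i_1)$ in time $\tau_*/\varepsilon$ without leaving $\mathcal N$.*

*(b) Suppose $i_1\notin[i_{\min},i_{\max}]$. There is $\varrho>0$ such that, for $0\le J\le\varrho$ and $0<\varepsilon\le\varrho$, no trajectory with $e\le\varrho$ throughout leads from $\mathcal T_\varrho(S_0,i_0)$ to $\mathcal T_\varrho(S_1,i_1)$, whatever its duration.*

The radius $\varrho$ does not shrink with $J$ or $\varepsilon$. In the proofs, implied constants depend only on the fixed data of the theorem.

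### The Inclination Bound

*Proof of (b).* Define $\hat L$ by equating $-\mu^2/(2\hat L^2)$ to the total energy, including $JU$. Then $\hat s=(\hat L,H)$ is exactly conserved in the absence of drag, and $\hat s-s=O(J)$ in $C^1$. Near $\mathcal C$, a trajectory as in (b) therefore satisfies

$$\dot{\hat s}=\varepsilon\big[b\,\Gamma_s(\hat s,0,u)+O(\varrho)\big],\qquad \dot u=n(\hat s)+O(\varrho).\tag{13}$$

The energy changes at the rate $-\varepsilon\sigma b(|\dot{\mathbf r}|^2-\omega_EH)<0$, so $\hat S$ stays between its end values. Since $0\le\cos^2u\le1$, comparison with Eq. (6) for $c=\pm1$ keeps $\hat\imath$ within $O(\varrho)$ of $[i_*,i_0]$. Thus Eq. (13) holds along the whole trajectory. It shows that $-\dot{\hat S}$ is at least a constant times $\varepsilon$, so the duration is $O(1/\varepsilon)$.

Let $W(S,i)$ be the value at $S_1$ of the solution of Eq. (6) through $(S,i)$ with $c=c_+(s)$. This function is smooth, is constant along those solutions, and has $\partial_iW>0$. Put $\alpha(s)=\frac12S\sin i\;\partial_iW>0$. Equations (5), (8) and (13) give

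$$\frac d{dt}W(\hat s)=-\varepsilon\,\alpha\sigma b\,(\cos2u-c_+)+O(\varepsilon\varrho)\ \ge\ -\varepsilon\chi(\hat s,u)-O(\varepsilon\varrho),$$

where $\chi=\alpha\sigma b_+(\cos2u-c_+)$.

The function $\chi$ is Lipschitz, and it has zero mean by Eq. (7). Hence $\Xi=n^{-1}\int_0^u\chi\,du$ is periodic and Lipschitz, and $\frac d{dt}\Xi(\hat s,u)=\chi+O(\varrho)$ almost everywhere. Integrating over the trajectory gives $\varepsilon\int\chi\,dt=O(\varrho)$.

So $W$ decreases by at most $O(\varrho)$. Its initial value is $i_{\min}+O(\varrho)$ and its final value is $i_1+O(\varrho)$. Therefore $i_1\ge i_{\min}-O(\varrho)$. The same argument with $c_-$ and the second inequality in Eq. (8) gives $i_1\le i_{\max}+O(\varrho)$. For small $\varrho$, these contradict the hypothesis. ∎

### Exact Steering over One Orbit

For $\theta\in[-1,1]$, and with the constant $\bar b$ of Eq. (10), define

$$b_\theta=(1-|\theta|)\,\bar b+|\theta|\,b_{\operatorname{sign}\theta}.$$

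Let $\bar s(\tau)$ solve $\bar s'=\langle b_\theta\Gamma_s\rangle$ from $(S_0,i_0)$ until the time $\tau_*$ at which $S=S_1$. The final inclination is continuous in $\theta$ and equals $i_{\min}$ at $\theta=1$ and $i_{\max}$ at $\theta=-1$. Fix $\theta\in(-1,1)$ for which it equals $i_1$, and call $\bar s$ the *reference path*. The values of $b_\theta$ lie in a compact subinterval of $(1,R)$.

From here on, use the coordinates of Lemma 1, and let $\Phi^t$ be the flow of $K$. Since $J^{k+1}\le J\varepsilon$, the exact equations become

$$\dot x=X_K(x)+\varepsilon\,[\,b\,\Gamma(x)+O(J)\,],$$

where $X_K$ is the Hamiltonian field of $K$.

**Lemma 2.** *There are $d_0,r_0>0$ with the following property. Let $\bar s$ lie on the reference path, let $P=2\pi/n(\bar s)$, and suppose $J^k\le\varepsilon$ and*

$$|s-\bar s|+|z|+|h-P|+J+\varepsilon\le r_0.$$

*For every $d\in\mathbb R^6$ with $|d|\le d_0$, an admissible control takes $x=(s,z,u,\Omega)$ in time $h$ exactly to*

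$$\Phi^h(x)+\varepsilon\,\big(V(\bar s,u)+d\big).$$

*Here $V$ is bounded and continuous in $u$, with components $V_s=P\bar s'$ and $V_z=0$.*

*Proof.* Consider the Keplerian circular motion $(\bar s,0,u+nt,\Omega)$. Let $\psi(t)$ be $\Gamma$ at time $t$, propagated to time $P$ by the linearized Kepler flow. This propagation only adds $(P-t)\frac{dn}{dS}\Gamma_S$ to the $u$ component.

By Eq. (5), the six components of $\psi/\sigma$ span the same space as

$$1,\quad t,\quad \cos nt,\quad \sin nt,\quad \cos2nt,\quad \sin2nt.$$

Hence the Gram matrix $\mathcal G=\int_0^P\psi\psi^{\mathsf T}dt$ is positive definite, uniformly in $(\bar s,u)$ by compactness.

Define $V=\int_0^P\psi(t)\,b_\theta(\bar s,u+nt)\,dt$. Then $V_s=P\bar s'$. Also $V_z=0$, because $\sigma b_\theta$ has period $\pi$ in $u$.

The controls $b(t)=b_\theta(\bar s,u+nt)+\lambda\cdot\psi(t)$ are admissible for $\lambda$ in a fixed ball $|\lambda|\le\lambda_0$. Differentiating $\Phi^{h-t}(x(t))$ gives

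$$\frac{x(h)-\Phi^h(x)}{\varepsilon}=\int_0^hD\Phi^{h-t}(x(t))\,[\,b\,\Gamma(x(t))+O(J)\,]\,dt=V+\mathcal G\lambda+E(\lambda).$$

The error $E$ is continuous and $O(r_0)$, since $x(t)$ stays within $O(r_0)$ of the circular motion. For small $d_0$ and $r_0$, the map $\lambda\mapsto\mathcal G^{-1}(d-E(\lambda))$ sends the ball into itself. Brouwer's theorem gives a fixed point, which is the required control. ∎

Each step lands exactly on its prescribed state, so no error accumulates over the order $1/\varepsilon$ orbits of a descent.

### Construction of the Transfer

*Proof of (a).* It suffices to join the initial state $x^0$ to the target $x^1$ by a sequence of the steps allowed by Lemma 2. Take $j_0\le\varrho$, so that the change of coordinates moves these states by $O(\varrho)$.

Divide $[0,\tau_*/\varepsilon]$ at times $t_m$ so that $\int n(\bar s(\varepsilon t))\,dt$ has the same value $2\pi(1+O(\varepsilon))$ on every step. Put $\tau_m=\varepsilon t_m$ and $\bar s_m=\bar s(\tau_m)$. The step lengths are then $h_m=2\pi/n(\bar s_m)+O(\varepsilon)$.

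**Altitude and inclination.** Choose $\tau_a\in(0,\tau_*/3)$ so that the reference path is noncritical on $[0,\tau_a]$ and $[\tau_*-\tau_a,\tau_*]$. Choose a smooth nonzero function $\zeta\ge0$ supported in $(\tau_a,\tau_*-\tau_a)$. For a parameter $\xi=(\xi_L,\xi_H)$, prescribe in $(L,H)$ coordinates

$$s_m=\bar s_m+\zeta(\tau_m)\xi+\Big(1-\frac{\tau_m}{\tau_a}\Big)_+\big(s^0-\bar s(0)\big)+\Big(1-\frac{\tau_*-\tau_m}{\tau_a}\Big)_+\big(s^1-\bar s(\tau_*)\big).$$

The parameter ranges over the rectangle $|\xi_L|\le\alpha_0r$, $|\xi_H|\le r$. The constant $\alpha_0\in(0,1]$ is chosen so that $\alpha_0\sup|\partial_L\nu|\le\frac12\inf|\partial_H\nu|$ near $\mathcal C$, which is possible by Eq. (2).

This sequence has the correct endpoints, and

$$s_{m+1}-s_m=\varepsilon\,\big(V_s+O(r+\varrho)\big).$$

Fix $r$ small and then take $\varrho$ small. The error term is then at most $d_0/2$, and $s_m$ stays as close to the reference path as Lemma 2 and $\mathcal N$ require.

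**Eccentricity.** Near the two end portions of the reference path, put

$$N(s,z)=\big|\,(K(s,z)-K(s,0))/J\,\big|^{1/2}.$$

By evenness and Eq. (1), for small $J$ and $|z|$ this function is comparable to $|z|$. Its radial derivative is at least some $c_1>0$, and $\partial_sN=O(|z|)$. The flow $\Phi$ conserves both $s$ and $N$.

Starting from $z^0$, obtain $z_{m+1}$ by applying $\Phi^{h_m}$ to $(s_m,z_m)$ and then moving a distance $d_0\varepsilon/2$ toward the origin, stopping if the origin is reached. Unless $z_{m+1}=0$,

$$N(s_{m+1},z_{m+1})\le(1+O(\varepsilon))\,N(s_m,z_m)-c_1d_0\varepsilon/2 .$$

Initially $N=O(\varrho)$. For small $\varrho$, it therefore falls by at least $c_1d_0\varepsilon/4$ per step, and $z_m$ reaches zero before slow time $\tau_a$. Apply the same construction backward from $z^1$, and put $z_m=0$ in between. This is consistent with the flow because $z=0$ is invariant. The resulting sequence is $O(\varrho)$ and does not depend on $\xi$.

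**Phase and node.** Write $\varphi=(u,\Omega)$. The increment of $\varphi$ under $\Phi^{h_m}$ depends only on $(s_m,z_m)$. Starting from $\varphi^0$, define $\varphi_{m+1}$ by adding to $\varphi_m$ this increment and $\varepsilon V_\varphi(\bar s_m,u_m)$. Every step now has $|d|\le d_0$. By Lemma 2, each $\xi$ gives an exact trajectory from $x^0$ that ends with the required $s$ and $z$.

Let $F(\xi)\in\mathbb R^2$ be the final angles, not reduced modulo $2\pi$. This function is continuous. The terms $\varepsilon V_\varphi$ sum to $O(1)$. The other increments depend on $\xi$ only on steps where $z_m=0$, and there they equal $h_m\nabla_sK(s_m,0)$. Replacing sums by integrals gives

$$\varepsilon\,[F_u(\xi)-F_u(0)]=\int_0^{\tau_*}\big[n(\bar L+\zeta\xi_L)-n(\bar L)\big]d\tau+O(J+\varepsilon),$$

$$\frac\varepsilon J\,[F_\Omega(\xi)-F_\Omega(0)]=\int_0^{\tau_*}\big[\nu(\bar s+\zeta\xi)-\nu(\bar s)\big]d\tau+O(J+\varepsilon/J).$$

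The first integral is nonzero and has opposite signs on the faces $\xi_L=\pm\alpha_0r$. By the choice of $\alpha_0$, the second is bounded away from zero and has opposite signs on the faces $\xi_H=\pm r$. Both error terms are $O(j_0)$, while $1/\varepsilon$ and $J/\varepsilon$ are at least $1/j_0$. For small $j_0$, each component of $F(\xi)-F(0)$ is therefore above $\pi$ on one of its two faces and below $-\pi$ on the other.

The Poincaré–Miranda theorem [19] states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if its $j$th component has opposite signs on the $j$th pair of opposite faces. It follows that $F-F(0)$ takes every value in $[-\pi,\pi]^2$. Some $\xi$ thus gives the target phase and node modulo $2\pi$. ∎

## Closed-form Solutions for Swarm Control

### Simultaneous Arrival under Variable Density

A swarm must arrive at a common time, and the real density varies with time and with the position of the Sun. Let $I(R)$ be the open interval $(i_{\min},i_{\max})$ given by Eqs. (9) and (11).

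**Corollary 1.** *Consider Eq. (3) with point-mass and $J_2$ gravity and any smooth, possibly time-dependent density. Fix a smooth function $q>0$ and a constant $1\le\Lambda<R$. Suppose that, on a fixed neighborhood of $\mathcal C$ and at all times,*

$$\varepsilon q(S)\le\tfrac32\rho B_{\min}|\mathbf v|\,S(1-S\cos i)\le\Lambda\varepsilon q(S).\tag{14}$$

*(a) Let $i_0$ be noncritical, and assign finitely many spacecraft noncritical target inclinations $i_1^j\in I(R/\Lambda)$. For each $k\ge2$ there are $\varrho,j_0>0$ such that, under Eq. (12), they can be steered from arbitrary states in $\mathcal T_\varrho(S_0,i_0)$ to arbitrary states in $\mathcal T_\varrho(S_1,i_1^j)$, all arriving at the same time.*

*(b) The conclusion of Theorem 2(b) holds for every $i_1$ outside the closure of $I(R\Lambda)$.*

*Proof.* Put $\sigma=q(S)/(3S(1-S\cos i))$ and write the drag acceleration as $-\varepsilon\sigma b\mathbf v$. By Eq. (14), $b$ always lies in $[1,R\Lambda]$. Theorem 2(b) with ratio $R\Lambda$ gives (b).

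Conversely, any value $b\in[\Lambda,R]$ can be produced by an admissible $B$. Apply Theorem 2(a) with weight $\Lambda\sigma$ and ratio $R/\Lambda$. For this weight, every $b_\theta$ has the same mean $\bar b$, so the reference path obeys $\bar S'=-\Lambda\bar b\,q(\bar S)$. Hence $\tau_*$ is the same for all spacecraft. ∎

The two intervals coincide when $\Lambda=1$, which corresponds to the uniform drag limits assumed in [1]. For a descent $\Delta a\ll a$, Eq. (6) and $\Delta S\approx\frac32S\,\Delta a/a$ give the width of $I(R)$:

$$a\,(i_{\max}-i_{\min})=\tfrac12\,c_R\,\eta\,\Delta a\,\big(1+O(\Delta a/a)\big).\tag{15}$$

This is the sharp rate at which a swarm can exchange altitude for inclination spread. The overall density level affects only how long the exchange takes.

### Finite Control Windows in Relative Orbital Elements

Theorem 2 allows the spacecraft to separate widely during the descent. For close formations, consider the linear model of [1] with the normal component of drag restored.

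Let $T=t_f-t_0$ and $u=u_0+nt$, and in this subsection let $\tau=t_f-t$. The differential acceleration is $Dw(t)\,(0,1,\eta\cos u)$, with $|w|\le1$ and $0<\eta\le1$. Write the secular entries of the transition matrix of [1] as $\Phi_{jl}=\phi_{jl}\tau$. With $\kappa=\frac34J_2nR_E^2/a^2$, one has $\phi_{21}=-\frac32n+O(\kappa)$, while $\phi_{25},\phi_{61},\phi_{65}$ and the apsidal rate $\dot\omega$ are $O(\kappa)$. Put

$$A_\lambda=2\phi_{21}+\tfrac\eta2\phi_{25},\qquad A_y=2\phi_{61}+\tfrac\eta2\phi_{65},\qquad\gamma=\phi_{65}-\frac{A_y}{A_\lambda}\phi_{25}.$$

The pseudostate, which is the final state minus the freely propagated initial state, is

$$\begin{bmatrix}\Delta\delta a\\\Delta\delta\lambda\\\Delta\delta e_x\\\Delta\delta e_y\\\Delta\delta i_x\\\Delta\delta i_y\end{bmatrix}
=\frac D{an}\int_{t_0}^{t_f}\begin{bmatrix}2\\\tau(A_\lambda+\frac\eta2\phi_{25}\cos2u)\\2\cos(u+\dot\omega\tau)\\2\sin(u+\dot\omega\tau)\\\frac\eta2(1+\cos2u)\\\frac\eta2\sin2u+\tau(A_y+\frac\eta2\phi_{65}\cos2u)\end{bmatrix}w\,dt.\tag{16}$$

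Introduce the out-of-plane coordinates

$$X=\Delta\delta i_x-\frac\eta4\Delta\delta a,\qquad Y=\Delta\delta i_y-\frac{A_y}{A_\lambda}\Delta\delta\lambda .$$

If $\eta$ were zero, drag could change neither of them, and $Y=0$ would be the node–phase constraint of [9]. Define the compact convex set $Z$ by its support function

$$h_Z(p_1,p_2)=\frac{\eta D}{\pi an}\int_0^T\sqrt{(p_1+\gamma p_2\tau)^2+p_2^2}\;d\tau,$$

and put

$$\Theta=\frac1{nT}+\frac\kappa n+\frac{an}{DT}\Big(|\Delta\delta a|+\frac{|\Delta\delta\lambda|}{nT}+\|\Delta\delta\mathbf e\|\Big).$$

**Theorem 3.** *There is an absolute constant $C$ such that the following holds in model (16) whenever $C\Theta<1$. A pseudostate is reachable by drag alone if $(X,Y)\in(1-C\Theta)Z$, and only if $(X,Y)\in(1+C/(nT))Z$.*

*Proof.* For a direction $p\ne0$, put $\mathbf a(\tau)=(p_1+\gamma p_2\tau,\;p_2)$. By Eq. (16),

$$p\cdot(X,Y)=\frac{\eta D}{2an}\int\mathbf a\cdot(\cos2u,\sin2u)\,w\,dt.\tag{17}$$

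Since $\mathbf a$ is affine, its maximum length and total variation are both $O(T^{-1}\int|\mathbf a|)$. Split the window into whole orbits and a remainder. Freezing $\mathbf a$ on each orbit and discarding the remainder changes Eq. (17) by $O(h_Z(p)/(nT))$.

The mean of $|\cos|$ is $2/\pi$, so every control satisfies $p\cdot(X,Y)\le(1+O(1/(nT)))\,h_Z(p)$. This proves necessity. Let $w_0$ be the sign of the frozen kernel on whole orbits, and zero on the remainder. It attains $(1-O(1/(nT)))\,h_Z(p)$.

Normalize the in-plane pseudostate as

$$\mathbf y(w)=\frac{an}{DT}\Big(\frac{\Delta\delta a}2,\ \frac{\Delta\delta\lambda}{A_\lambda T},\ \frac{\Delta\delta\mathbf e}2\Big)=\frac1T\int\big(\mathbf k+O(\kappa/n)\big)\,w\,dt,$$

where $\mathbf k=(1,\ \tau/T,\ \cos(u+\dot\omega\tau),\ \sin(u+\dot\omega\tau))$. On each orbit, $w_0$ is orthogonal to $1$, $\cos u$ and $\sin u$. Hence $\mathbf y(w_0)=O(\Theta)$. The desired value of $\mathbf y$ is also $O(\Theta)$.

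The linear map $\lambda\mapsto\mathbf y(\lambda\cdot\mathbf k)$ is within $O(\Theta)$ of the invertible matrix

$$\begin{bmatrix}1&1/2\\1/2&1/3\end{bmatrix}\oplus\tfrac12I_2 .$$

For a suitable absolute $C_1$, there is therefore a correction $w_1=\lambda\cdot\mathbf k$ with $|w_1|\le C_1\Theta$ such that $w=(1-C_1\Theta)w_0+w_1$ gives exactly the desired in-plane pseudostate. This control is admissible and satisfies $p\cdot(X,Y)\ge(1-C\Theta)\,h_Z(p)$.

The values of $(X,Y)$ attainable together with that in-plane pseudostate form a compact convex set. Since $p$ was arbitrary, this set contains $(1-C\Theta)Z$. ∎

By Eq. (17), the profile that maximizes $p\cdot(X,Y)$ is

$$w(t)=\operatorname{sign}\big[(p_1+\gamma p_2(t_f-t))\cos2u+p_2\sin2u\big].\tag{18}$$

This is a twice-per-orbit square wave whose phase drifts under $J_2$. With zero in-plane pseudostate, and up to the relative errors in Theorem 3,

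$$\max|a\Delta\delta i_x|=\frac{\eta DT}{\pi n},\qquad \max_{\Delta\delta i_x=0}|a\Delta\delta i_y|=\frac{\eta D}{\pi n\gamma}\Big(y\sqrt{1+y^2}+\operatorname{arsinh}y\Big),\quad y=\frac{\gamma T}2.\tag{19}$$

The first value comes from $p=(1,0)$. The second comes from minimizing $h_Z(p_1,1)$, whose minimum is at $p_1=-\gamma T/2$.

Now fix the initial and final ROE and let $T$ grow. Then $\Theta\to\kappa/n$ and $X=O(1)$. Also $Y=O(1+|\gamma|T)$, by the identity $\phi_{61}-(A_y/A_\lambda)\phi_{21}=-\eta\gamma/4$. The set $Z$ contains a centered rectangle with sides of order $T$ and $T(1+|\gamma|T)$. So in this model, provided $C\kappa/n<1$, every six-element reconfiguration costs zero delta-v once the window is long enough.

## Numerical Examples

The values below are evaluations of the formulas, not simulation results. The spacecraft of [1] have $R=9$ and fly at $a=6798$ km and $i=51^\circ$, so $S=0.0647$ and $\eta=0.0524$. Table 1 evaluates Eqs. (9) and (15) on this orbit.

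| Drag ratio $R$ | $c_R$ | Time at high drag | Spread $a(i_{\max}-i_{\min})$ per km of descent |
|---|---|---|---|
| 2 | 0.217 | 43% | 5.7 m |
| 5 | 0.473 | 34% | 12.4 m |
| 9 | 0.606 | 29% | 15.9 m |
| $\to\infty$ | 1 | $\to0$ | 26.2 m |

*Table 1. Sharp exchange rate between altitude and inclination spread for uniform drag limits.*

In the first tabulated case of [1], drag saves $0.0533$ m/s over 30 orbits. This corresponds to $D\approx3.2\times10^{-7}$ m/s². The ratio of minimum drag to gravity is then about $5\times10^{-9}$, which lies between $J_2^3$ and $J_2^2$. This is the ordering assumed in Eq. (12) with $k=3$. Table 2 evaluates Eq. (19) with $\gamma\approx0.083$ per day.

| Window | $\max\lvert a\Delta\delta i_x\rvert$ | $\max\lvert a\Delta\delta i_y\rvert$ with $\Delta\delta i_x=0$ |
|---|---|---|
| 30 orbits | 0.8 m | 0.8 m |
| 30 days | 12 m | 15 m |
| 180 days | 73 m | 290 m |
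| 365 days | 149 m | 1150 m |

*Table 2. Leading-order out-of-plane authority of drag with zero in-plane pseudostate.*

Neglecting out-of-plane drag is thus accurate over the 30-orbit windows of [1]. Over a mission lifetime, the authority is comparable to the relative inclination changes of 100 to 200 m in its test cases.

## Conclusions and Future Work

In a rotating atmosphere, one modulated ballistic coefficient gives exact local control of the full state of an inclined orbit. In the regime of Theorem 2, a near-circular descent with noncritical end inclinations can end at any node, phase and sufficiently small eccentricity. Its inclination is confined to a sharp interval whose ends correspond to twice-per-orbit bang-bang profiles. For uniform drag limits, that interval depends only on the end altitudes, the initial inclination and the drag ratio.

The neighborhoods in Theorem 1 and the constants in Theorems 2 and 3 are not computed. Theorem 2 is therefore asymptotic and does not certify a particular transfer at the Earth's value of $J_2$. It also leaves open the two boundary inclinations, critical end inclinations and transfers through large eccentricity. Explicit constants, feedback under uncertain density and winds, finite slew rates and collision avoidance are the next steps toward flight use.
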